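\documentclass[11pt]{article}
\usepackage[letterpaper,margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Less Noise Requires More Data:\\ A Sharp Computational Threshold for\\ Riemannian Multi-Manifold Modeling}
\author{Claude}
\date{Autonomous unpublished manuscript}
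\maketitle

\begin{abstract}
This paper establishes a limit on improving the guarantee of Wang, Slavakis and Lerman for clustering data near geodesic submanifolds. That guarantee needs a sample size exponential in the dimension $d$ of the submanifolds, and is insensitive to the noise level $\tau$ once $\tau$ is small. We construct pairs of totally geodesic tori, at least half a diameter apart in a Grassmannian of dimension $D$, for which $d+1$ points determine the clusters, while polynomial-time clustering has a sharp threshold at
\[
N_*=\Big(\frac94+o(1)\Big)\frac{D^2\,d\log d}{\tau^4}
\]
points. Above $(1+\eps)N_*$, a semidefinite program leads to exact clustering. Below $(1-\eps)N_*$, no polynomial-time algorithm does better than chance, assuming the standard hardness of learning with errors. Reducing the noise therefore makes the problem harder. The reason is that curvature records the direction of a submanifold in the noise around it, and in our example an efficient algorithm has no other usable information. Two complementary bounds show that the exponential dependence on $d$ is necessary in general: conditionally for running time on the Grassmannian, and unconditionally for sample size on the positive definite matrices.
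\end{abstract}

\section{Introduction}

Multi-geodesic modeling (MGM) describes a dataset in a known Riemannian manifold $M$ as a sample from thin tubes around unknown geodesic submanifolds. It was introduced by \citet{WSL} as a Riemannian counterpart of subspace clustering, with the sphere, the positive definite (PD) matrices and the Grassmannian as the main examples. Their Theorem~1 treats two $d$-dimensional submanifolds and an algorithm, TGCT, that works in neighborhoods of a small radius $r$. Its failure probability on $N$ points is at most $C_0N\exp(-Nr^{d+2}/C_0')$, provided that the noise level $\tau$ is below a small multiple of $r$.

The sample size in this guarantee is exponential in $d$. In Euclidean space no such cost is needed, since two subspaces can be separated in polynomial time when the noise is small enough. It is natural to hope for the same improvement in the Riemannian setting.

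Our aim is to show that this improvement is impossible and to compute, for one family of submanifolds, exactly how much data an efficient algorithm needs. The answer grows without bound as the noise decreases.

\paragraph{\bf Related Work.}
Polynomial-time methods for subspace clustering include those of \citet{VMS} and \citet{SEC}. For curved clusters in Euclidean space, guarantees were obtained by \citet{ALZ}, \citet{GHL} and \citet{AB}, and \citet{CL} found minimax rates for the associated spectral problem. These works on curved clusters treat $d$ as fixed. For mixtures of geodesic factor models on homogeneous spaces, \citet{MGFA} bound the error of the maximum likelihood estimator with polynomial dependence on the dimensions, but do not bound the cost of computing it. Computational lower bounds are known for estimating a general manifold by statistical queries \citep{AK} and for learning neural networks on a manifold \citep{KWW}. Neither concerns geodesic submanifolds.

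Hiding a periodic family of hyperplanes is the basis of the cryptosystems of \citet{AD} and \citet{Regev}. Regev's learning with errors (LWE) problem yields hardness for Gaussian mixtures with many components \citep{BRST,GVV} and for separating noisy codewords from their translates \citep{DNV}. The latter is the closest precedent for our construction. In these works noise is the source of hardness, and without it lattice reduction can solve otherwise difficult clustering problems \citep{ZSWB}.

The proof borrows three ideas: the digit decomposition of an LWE matrix \citep{BLMR}, the argument of \citet{GKPV} that LWE remains hard when the secret is partly revealed, and the exact recovery threshold for synchronization over $\Z_2$ \citep{Bandeira}, whose converse we treat in the manner of \citet{ABH}. That curvature affects the volume of a tube is classical \citep{Gray}.

\paragraph{\bf Contributions.}
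Theorem~\ref{thm:main} gives matching upper and lower bounds, including the leading constant, on the sample size needed for polynomial-time clustering of a family of tori in the Grassmannian. There are only two clusters, they are far apart, and the data follow exactly the uniform noise model of \citet{WSL}. The lower bound holds for all polynomial-time algorithms under polynomial hardness of LWE. We know of no earlier clustering problem in which, with the geometry fixed, lowering the noise provably turns an easy instance into a hard one.

On the technical side, we compute the information that curvature places in tubular noise and show that the rest of the data can be simulated without knowing the hidden direction of the tori. Propositions~\ref{prop:time} and~\ref{prop:pd} add two exponential lower bounds. The upper bounds in this paper are specific to our examples.

\section{Theoretical Preliminaries}

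This section recalls the model, the geometry of the Grassmannian and the hardness assumption. The constants $C,c>0$ and those in $\OO(\cdot)$ are absolute.

\subsection{Multi-Geodesic Modeling (MGM)}\label{sec:mgm}

For $S\subset M$, let $S^\tau=\{x\in M:\dist(x,S)\le\tau\}$. In uniform MGM, $N$ points are drawn independently and uniformly from $S_1^\tau\cup S_2^\tau$ (from $S_1\cup S_2$ if $\tau=0$). In our examples the tubes are disjoint, so the true labels $z\in\{\pm1\}^N$ are unambiguous. The \emph{clustering rate} of an output $\hat z$ is the fraction of correct labels under the better of the two matchings, that is, $\frac12+|\ip{z}{\hat z}|/(2N)$. If $z$ is uniform and independent of $\hat z$, the expected rate is at most $\frac12+\frac1{2\sqrt N}$.

\citet{WSL} describe geodesic submanifolds in two ways. In their Section~2.2, $S=\exp_x(T_xS)$ for $x\in S$, which holds for closed connected totally geodesic submanifolds. Their Definition~2 asks that $S$ contain the shortest geodesic between any two of its points. Our tori have the first property. They have the second for nearby pairs of points, which are the only pairs that TGCT compares, but not for all pairs. The submanifolds of Proposition~\ref{prop:pd} satisfy Definition~2 for all pairs.

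\subsection{Basics of Grassmannian Geometry}

Let $M=\mathrm G(2n,n)$, of dimension $D=n^2$; see \citet{BZA} for the following facts. The distance between two subspaces is the Euclidean norm of their principal angles. The diameter is $\pi\sqrt n/2$, the injectivity radius is $\pi/2$ and the sectional curvatures lie in $[0,2]$. At $o=\R^n\oplus0$, the tangent space consists of the $n\times n$ matrices with the Frobenius norm $|\cdot|$, and
\begin{equation}\label{eq:curv}
\exp_oX=e^{\widehat X}o,\qquad
\widehat X=\begin{pmatrix}0&-X^T\\X&0\end{pmatrix},\qquad
K(X,X'):=\ip{\mathcal R(X,X')X'}{X}=\tfrac12\big|[\widehat X,\widehat{X'}]\big|^2,
\end{equation}
where $\mathcal R$ is the curvature tensor.

We identify diagonal matrices with vectors and write $T_oM=\R^n\oplus\WW$, where $\WW$ is the space of matrices with zero diagonal. For $\theta\in\R^n$, the isometry $g_\theta=e^{\widehat\theta}$ rotates the plane of coordinates $j$ and $n+j$ by $\theta_j$. The map $\theta\mapsto g_\theta o$ embeds $\T^n=(\R/\pi\Z)^n$ in $M$ and preserves distances. Its image $F$ is totally geodesic.

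If $V\subset\R^n$ is a subspace spanned by integer vectors, let $\T_V$ be its image in $\T^n$, and set
\[
S(V,y)=\{g_\theta o:\theta\in y+\T_V\},\qquad
\gap(V)=\inf\{\dist(w,V):w\in\pi\Z^n\setminus V\}.
\]
Then $S(V,y)$ is a closed, connected, flat and totally geodesic submanifold. It contains the shortest geodesic between any two of its points at distance less than $\min(\gap(V),\pi/2)$. For example, the first cluster in Dataset~I of \citet{WSL} lies along an arc of $S(V,0)$ with $n=2$ and $V=(1,-1)^\perp$.

\subsection{Learning with Errors}

Let $B\in\Z_q^{\ell\times k}$ and $s\in\Z_q^k$ be uniform. Let $e\in\Z^\ell$ have independent entries, each a centered Gaussian of variance $k$, rounded to an integer and truncated to $[-k,k]$. The problem $\mathrm{LWE}(k,\ell,q)$ is to distinguish $(B,Bs+e)$ from $(B,w)$, where $w$ is uniform on $\Z_q^\ell$. The advantage of a test is the difference between its two acceptance probabilities.

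\paragraph{\bf The LWE Assumption.}
\emph{If $\ell$ and $q$ are bounded by a polynomial in $k$, then every polynomial-size circuit has advantage $k^{-\omega(1)}$ for $\mathrm{LWE}(k,\ell,q)$.}

\medskip
This standard assumption is supported by reductions from worst-case lattice problems \citep{Regev,PRS}. It extends to polynomially many vectors $Bs+e$ with a common $B$ and independent pairs $(s,e)$, by replacing the vectors one at a time.

An algorithm receives a point of $M$ as its orthogonal projector, with entries randomly rounded to polynomially many bits. Our reductions evaluate elementary matrix functions and use rejection sampling, so they can be implemented with exponentially small error in total variation. We describe them in exact arithmetic.

\section{Limits of Solutions for the MGM Problem}

Section~\ref{sec:construct} constructs the submanifolds, Section~\ref{sec:threshold} presents an algorithm and the main theorem, and Section~\ref{sec:exp} states the exponential bounds.

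\subsection{The Construction}\label{sec:construct}

Fix $\gamma>6$. We let $m\to\infty$, with $n$ and $\tau$ subject to
\begin{equation}\label{eq:range}
n\ge2m^3,\qquad m^{-\gamma}\le\tau\le n^{-2}.
\end{equation}
One factor of our tori is supplied by the next lemma, which is proved in Appendix~\ref{app:random}.

\begin{lemma}\label{lem:random}
Let $m$ be large and $\ell\ge m^3$. Let $A\in\{0,\dots,m-1\}^{\ell\times m}$ and $y_0\in\T^\ell$ be uniform and independent, and let $V_A$ be the column space of $A$. With probability at least $1-e^{-c\ell}$,
\begin{equation}\label{eq:good}
\dim V_A=m,\qquad\gap(V_A)\ge\pi/2,\qquad\dist(y_0,\T_{V_A})\ge0.27\,\pi\sqrt\ell.
\end{equation}
\end{lemma}

Take $\ell=n-m$, draw $(A,y_0)$ conditioned on~\eqref{eq:good}, and draw an independent uniform $a\in\{\pm1\}^m$. Define
\begin{equation}\label{eq:pair}
V=a^\perp\oplus V_A\subset\R^m\oplus\R^\ell,\qquad
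y=\big((\tfrac\pi2,0,\dots,0),\,y_0\big),\qquad
S_1=S(V,0),\quad S_2=S(V,y).
\end{equation}
These tori have dimension $d=2m-1$, and $\gap(V)\ge\pi/\sqrt m$. Their distance is at least $\pi\sqrt n/4$, which is half the diameter of $M$. They do not depend on $\tau$. Algorithms are given $m,n,\tau,A$ and $y_0$, so that only $a$ is hidden.

\subsection{The Threshold}\label{sec:threshold}

For a point $x\in M$ with projector $P$ and for distinct $i,j\le m$, define
\[
Y_{ij}(x)=\det\begin{pmatrix}P_{i,j}&P_{i,n+j}\\P_{n+i,j}&P_{n+i,n+j}\end{pmatrix},\qquad
\hat\theta_j(x)=\tfrac12\arg\big(P_{j,j}-P_{n+j,n+j}+2\sqrt{-1}\,P_{j,n+j}\big).
\]
Set $Y_{ii}=0$. The symmetric matrix $Y$ vanishes on $F$, so it measures only noise. Let
\[
\sigma=\frac\tau n,\qquad N_*=\frac92\cdot\frac{m\log m}{\sigma^4}.
\]
Here $\sigma$ is, to first order, the standard deviation of one coordinate of the noise.

\begin{algorithm}[ht]
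\caption{Clustering from the curvature in the noise}\label{alg}
\begin{algorithmic}
\REQUIRE Points $x_1,\dots,x_N$ and $\eps>0$, with $N\ge N_0:=\lceil(1+\eps)N_*\rceil$
\ENSURE A label for each point
\STATE $\bullet$ Form $Z=(\sigma^2\sqrt{N_0})^{-1}\sum_{\nu\le N_0}Y(x_\nu)$
\STATE $\bullet$ Maximize $\ip ZX$, to within $1/m$, over $X\succeq0$ with unit diagonal
\STATE $\bullet$ Let $\hat a$ be the vector of signs of the first column of $X$
\STATE $\bullet$ Assign $x_\nu$ to the first cluster if $\ip{\hat a}{\hat\theta(x_\nu)}$ is within $\pi/4$ of $\pi\Z$, and otherwise to the second
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Fix $0<\eps<1$, assume~\eqref{eq:range}, and draw $N$ points according to uniform MGM with noise level $\tau$ for the random pair~\eqref{eq:pair}. Then the following hold as $m\to\infty$.
\begin{enumerate}
\item[(i)] If $N\ge d+1$, an exhaustive search clusters all points correctly with probability at least $1-2^{-m}$.
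\item[(ii)] If $N\ge(1+\eps)N_*$, Algorithm~\ref{alg}, which runs in polynomial time, clusters all points correctly with probability $1-o(1)$.
\item[(iii)] If $N\le(1-\eps)N_*$ and the LWE assumption holds, every polynomial-time algorithm has expected clustering rate at most $\frac12+\frac1{2\sqrt N}+o(1)$.
\end{enumerate}
\end{theorem}

For example, $2N_*(\tau)$ points suffice for efficient exact clustering at noise level $\tau$. With the same tori and the same number of points, efficient algorithms do no better than chance at noise level $0.8\tau$. One cannot recover by adding noise to the data: the theorem implies that no efficient procedure turns samples from the narrower tubes into samples from the wider ones.

Since $\gamma$ is arbitrary, part~(iii) also rules out any polynomial-time solution of MGM for totally geodesic submanifolds whose sample size is polynomial in $d$ and $D$ and independent of $\tau$.

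\subsection{Exponential Lower Bounds}\label{sec:exp}

If the factor $a^\perp$ is removed, more data no longer help. The next result is a geometric form of the noisy-codeword construction of \citet{DNV}.

\begin{proposition}\label{prop:time}
Assume~\eqref{eq:range}, take $\ell=n$ and $d=m$, and let $S_1=S(V_A,0)$ and $S_2=S(V_A,y_0)$, conditioned on~\eqref{eq:good}. There is an integer $b=b(\gamma)$ with the following property. If an algorithm that is given $A$, $y_0$ and $N$ points has running time $T$ and expected clustering rate $\frac12+\delta$, then $\mathrm{LWE}(\lfloor d/b\rfloor,n,d^b)$ can be solved with advantage $2\delta^2-\frac1{2N}-o(1)$ in time $T+N(d+\log N)^{C(\gamma)}$.
\end{proposition}

Thus, if LWE with these parameters needs time $2^{\Omega(k)}$, clustering needs time $2^{\Omega(d)}$. This hypothesis is stronger than the LWE assumption, and some bounded-error variants do have subexponential algorithms \citep{LV}. On the PD matrices no hypothesis is needed.

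\begin{proposition}\label{prop:pd}
Let $d\ge2$, $R\ge2$ and $0\le\tau\le1/4$. Let $M$ be the PD matrices of order $d+1$, with the affine-invariant distance divided by $2\sqrt2$. There are two pairs of smooth, compact, geodesically convex $d$-dimensional submanifolds with boundary, each of diameter at most $4R+5$ and at distance at least $1$ from its partner, such that every procedure has, on one of the two pairs, expected clustering rate at most
\[
\frac34+\frac1{4\sqrt N}+CNR\,e^{-(R-3/2)(d-1)}.
\]
\end{proposition}

The boundary is unavoidable, since every complete geodesic in this space is unbounded.

\section{Proof of Theorem~\ref{thm:main}}

A data point consists of a position $\theta\in\T^n$ and a displacement $W\in\WW$ normal to $F$. In a flat space, the law of $W$ would not depend on $a$. In the Grassmannian, positive curvature between $W$ and $a$ widens the tube in the direction of $a$, and makes such displacements slightly more likely. The displacements thus give noisy measurements of the products $a_ia_j$, and $N_*$ is the number of measurements at which $a$ becomes determined up to sign. Below $N_*$, about $m^{\eps/2}$ bits or more remain undetermined, which is enough for LWE to hide the positions $\theta$.

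Section~\ref{sec:tubes} describes the uniform law on a tube. Section~\ref{sec:imprint} computes its dependence on $a$, and Section~\ref{sec:gauss} reduces inference about $a$ to a Gaussian problem. Sections~\ref{sec:upper} and~\ref{sec:lower} conclude the proof. Throughout, $m$ is sufficiently large.

\subsection{Notation}

Let $\Pi$ be the orthogonal projector of $\R^n$ onto $V^\perp$, and let $n'=n-d$. We write $\bar a=(a/\sqrt m,0)\in V^\perp$. The Hellinger distance between two densities is $\|\sqrt f-\sqrt{f'}\|_2$. The total variation distance between their $N$-fold products is at most $\sqrt N$ times this quantity.

For $\theta\in\pi\Z^n$, the map $g_\theta$ fixes $F$ pointwise and acts on $T_oM$ by conjugation with a diagonal sign matrix. All laws on $T_oM$ used below are invariant under these conjugations. If $v$ has such a law, the law of $g_\theta\exp_ov$ therefore depends only on $\theta$ modulo $\pi$. We treat $\theta$ as an element of $\T^n$, represented in $[0,\pi)^n$.

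The matrix $Y$ is invariant under every $g_\theta$, which multiplies each $2\times2$ block of $P$ by rotations. We write $Y(W)$ for $Y(g_\theta\exp_oW)$. For $|W|\le\tau$, the projector of $\exp_oW$ has diagonal blocks $I+\OO(\tau^2)$ and $\OO(\tau^2)$, and lower left block $W+\OO(\tau^3)$. Hence
\begin{equation}\label{eq:Y}
Y_{ij}(W)=-W_{ij}W_{ji}+\OO(\tau^4),\qquad
\hat\theta_j(g_\theta\exp_oW)=\theta_j+\OO(\tau^2),
\end{equation}
where both errors depend only on $W$.

The \emph{$j$th reflection} negates coordinate $n+j$ of $\R^{2n}$. It is an isometry that fixes $o$ and preserves $F$. It negates row $j$ of $W$, and it negates row and column $j$ of $Y(W)$.

\subsection{The Uniform Law on a Tube}\label{sec:tubes}

Let $\UU_y$ be the uniform law on $S(V,y)^\tau$. For $W\in\WW$ with $|W|\le\tau$, set
\[
U_W=\{h\in\R^n:|h|\le2\tau,\ \dist(\exp_oW,g_{-h}o)\le\tau\},\qquad E_W=\Pi U_W.
\]

\begin{lemma}\label{lem:tube}
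Let $\tau\le n^{-2}$ and $\gap(V)>4\tau$, and let $u$ be uniform on $\T_V$. The following hold for every $y\in\T^n$.
\begin{enumerate}
\item[(a)] $\UU_y$ is the law of $g_{y+u}\exp_ov$, where $v$ is independent of $u$ and has density proportional to a function $J_V=1+\OO(n^2\tau^2)$ on the $\tau$-ball of $V^\perp\oplus\WW$. Given $V$, one can sample $v$ in polynomial time.
\item[(b)] For $w\in\R^n$, the total variation distance between $\UU_y$ and $\UU_{y+w}$ is at most $2n^2|w|/\tau$.
\item[(c)] $\UU_y$ is also the law of $g_{y+u+h}\exp_oW$, where $(h,W)\in V^\perp\times\WW$ is independent of $u$ and has density proportional to $J(W)\one_{|W|\le\tau}\one_{h\in E_W}$, with $J=J_{\R^n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $S=S(V,y)$. The normal exponential map sends the vectors of length at most $\tau$ onto $S^\tau$. Suppose that two such vectors, based at distinct points, reach the same point $x$. The shortest geodesic between their base points lies in $S$. Along it, $\dist(x,\cdot)^2$ is strictly convex and has zero derivative at both ends, which is impossible. The map is thus injective.

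Let $\mathcal R_v=\mathcal R(\cdot,v)v$, and let $\Pi_V$ project $T_oM$ onto $V$. The Jacobi equation in a symmetric space has constant coefficients, and $S$ is totally geodesic. The Jacobian of the normal exponential map is therefore
\[
J_V(v)=\det\Big(\cos\big(\sqrt{\mathcal R_v}\big)\,\Pi_V+\frac{\sin\sqrt{\mathcal R_v}}{\sqrt{\mathcal R_v}}\,(I-\Pi_V)\Big).
\]
This matrix has order $n^2$ and is $I+\OO(\tau^2)$ in operator norm. Part~(a) follows, with $v$ obtained by rejection sampling.

For~(b), we may assume $|w|<\tau$. The two tubes have equal volume and both contain $S^{\tau-|w|}$. By~(a), the relative volume of $S^\tau\setminus S^{\tau-|w|}$ is at most $2(1-(1-|w|/\tau)^{n^2})\le2n^2|w|/\tau$.

For~(c), apply~(a) to $F$. Each point of $F^\tau$ is uniquely of the form $g_\theta\exp_oW$, and the volume element is $J(W)\,d\theta\,dW$. By the triangle inequality, this point belongs to $S^\tau$ exactly when $\theta\in y+\T_V+U_W=y+\T_V+E_W$. The last decomposition is unique because $\gap(V)>4\tau$.
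\end{proof}

\subsection{The Dependence of the Noise on $a$}\label{sec:imprint}

For $h\in\R^n$ and $W\in\WW$, expanding~\eqref{eq:curv} gives $K(h,W)=h^TK_Wh$, where
\begin{equation}\label{eq:KW}
(K_W)_{ii}=\sum_j(W_{ij}^2+W_{ji}^2),\qquad(K_W)_{ij}=-2W_{ij}W_{ji}\quad(i\ne j).
\end{equation}
If $|W|\le\tau$, then $0\preceq K_W\preceq2\tau^2I$. Define
\[
\rho=\sqrt{\tau^2-|W|^2},\qquad\Sigma=(I-K_W/3)^{-1},\qquad
Q_a(W)=\lambda\sum_{i<j\le m}a_ia_jY_{ij}(W),\qquad\lambda=\frac2{3m}.
\]
Let $\Pi_2$ be the projector onto $0\oplus V_A^\perp$, and put
\[
\psi(W)=\frac1{6m}\sum_{i\le m}(K_W)_{ii}+\frac16\tr(\Pi_2K_W).
\]
We use three probability densities on $\{W\in\WW:|W|\le\tau\}$:
\[
p_0\propto\rho^{n'},\qquad p\propto Je^\psi p_0,\qquad p_a\propto e^{Q_a}p.
\]
The first is the marginal of the uniform law on the $\tau$-ball of $V^\perp\oplus\WW$. The other two equal $(1+\OO(n^2\tau^2))p_0$, and can be sampled by rejection. The density $p$ does not depend on $a$ and is invariant under the first $m$ reflections. Consequently, the normalizing constant of $p_a$ does not depend on $a$.

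Let $\Sigma_1$ be the upper left $m\times m$ block of $\Sigma$. Let $\xi$ consist of the first $m$ coordinates of an independent uniform point in the unit ball of $\R^{n'}$, and set
\begin{equation}\label{eq:zeta}
\zeta=\rho\,\Sigma_1^{1/2}\xi.
\end{equation}
The conditional law of $\zeta$ given $W$ does not involve $a$.

\begin{proposition}\label{prop:noise}
Let $(h,W)$ be as in Lemma~\ref{lem:tube}(c), and let $t=\ip{\bar a}h$. The law of $(t,W)$ is within Hellinger distance $Cn\tau^4$ of the law of $(\ip a\zeta/\sqrt m,W)$ with $W\sim p_a$.
\end{proposition}

We call the second law the \emph{ideal noise}. For $N\le3N_*$, substituting it in all $N$ points has a total variation cost of at most
\begin{equation}\label{eq:cost}
Cn\tau^4\sqrt N\le Cn^3\tau^2\sqrt{m\log m}=o(1).
\end{equation}

\begin{proof}
We first compare $E_W$ with an ellipsoid, then bound the cost of this comparison, and finally compute the resulting law.

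\paragraph{\bf Part I:}
Appendix~\ref{app:dist} shows that for $h\in\R^n$ and $W\in\WW$ of norm at most $1/40$,
\begin{equation}\label{eq:dist}
\dist(\exp_oh,\exp_oW)^2=|h|^2+|W|^2-\tfrac13K(h,W)+\OO\big(|h|^2|W|^2(|h|^2+|W|^2)\big).
\end{equation}
For $|h|\le2\tau$ and $|W|\le\tau$, the right side is $|W|^2+(1+\OO(\tau^4))h^T\Sigma^{-1}h$. Let $E_W^0$ be the projection onto $V^\perp$ of the ellipsoid $\{h^T\Sigma^{-1}h\le\rho^2\}$. It is the image of the unit ball of $V^\perp$ under $\rho(\Pi\Sigma\Pi)^{1/2}$, and
\begin{equation}\label{eq:sandwich}
(1-\eta)E_W^0\subset E_W\subset(1+\eta)E_W^0,\qquad\eta=C\tau^4.
\end{equation}

\paragraph{\bf Part II:}
Fix $W$. Let $f(t)$, $f_0(t)$ and $f_\pm(t)$ be the volumes of the sections at $\ip{\bar a}h=t$ of $E_W$, $E_W^0$ and $(1\pm\eta)E_W^0$. With $\beta=(n'-1)/2$ and $\rho_a=\rho(\bar a^T\Sigma\bar a)^{1/2}$, there is a number $c_W$ such that
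\[
f_0(t)=c_W(\rho_a^2-t^2)_+^\beta,\qquad f_\pm(t)=c_W\big((1\pm\eta)^2\rho_a^2-t^2\big)_+^\beta.
\]
By~\eqref{eq:sandwich}, both $f$ and $f_0$ lie between $f_-$ and $f_+$. The mean value theorem gives
\begin{equation}\label{eq:hell}
\int(\sqrt f-\sqrt{f_0})^2dt\le c_W(2\beta\eta\rho_a^2)^2\int\big((1+\eta)^2\rho_a^2-t^2\big)_+^{\beta-2}dt\le C\beta^2\eta^2\int f_0\,dt.
\end{equation}
The second inequality uses $n\eta\le1$ and the identity
\[
\int_{-1}^1(1-t^2)^{\beta-2}dt=\frac{\beta^2-1/4}{\beta(\beta-1)}\int_{-1}^1(1-t^2)^\beta dt.
\]
Integrate~\eqref{eq:hell} against $J(W)\,dW$. Normalizing two vectors in $L^2$ at most doubles their relative distance. Replacing $E_W$ by $E_W^0$ thus changes the law of $(t,W)$ by at most $Cn\tau^4$ in Hellinger distance.

\paragraph{\bf Part III:}
After this replacement, $t$ given $W$ is distributed as $\rho_a\xi_1$. By the rotational invariance of $\xi$, so is $\ip a\zeta/\sqrt m$. The density of $W$ is proportional to
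\[
J\rho^{n'}\det(\Pi\Sigma\Pi|_{V^\perp})^{1/2}=J\rho^{n'}\exp\big(\tfrac16\tr(\Pi K_W)+\OO(n\tau^4)\big).
\]
Since $\Pi=\bar a\bar a^T+\Pi_2$, equations~\eqref{eq:Y} and~\eqref{eq:KW} imply that $\frac16\tr(\Pi K_W)=\psi+Q_a+\OO(m\tau^4)$. The density of $W$ is therefore $(1+\OO(n\tau^4))p_a$, and the proposition follows.
\end{proof}

\subsection{Reduction to a Gaussian Problem}\label{sec:gauss}

In this section, fix $0<\alpha\le2$, let $N=\lceil\alpha N_*\rceil$, and let $W_1,\dots,W_N$ be independent with density $p_a$. Set
\[
Z=\frac1{\sigma^2\sqrt N}\sum_\nu Y(W_\nu),\qquad\mu=\lambda\sigma^2\sqrt N,\qquad\text{so that}\quad\mu^2=(2\alpha+o(1))\frac{\log m}m.
\]
Let $G$ be symmetric, with zero diagonal and independent standard Gaussian entries above the diagonal. We regard $Z$ and $G$ as vectors indexed by $i<j$. All estimates are uniform in $a$ and $A$.

\begin{lemma}\label{lem:clt}
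Uniformly over convex Borel sets $\mathcal C$, the probabilities that $Z$ and $(\mu a_ia_j+G_{ij})_{i<j}$ belong to $\mathcal C$ differ by $o(1)$.
\end{lemma}

\begin{proof}
The ball defining $p_0$ has dimension $L=n^2-d$, so $\E_{p_0}W_{ij}^2W_{ji}^2=\tau^4/((L+2)(L+4))$. Together with~\eqref{eq:range} and~\eqref{eq:Y}, this gives $\E_pY_{ij}^2=\sigma^4(1+\OO(m^{-5}))$. By reflection symmetry, the $Y_{ij}$ are centered and uncorrelated under $p$. Thus $\E_pQ_a=0$ and $\E_pQ_a^2\le\sigma^4$. Moreover, $|Y_{ij}|\le C\tau^2$ and $|Q_a|\le Cm\tau^2$. Expanding $e^{Q_a}$, we obtain
\[
\E_{p_a}Y_{ij}=\E_p[Y_{ij}Q_a]+\OO(\tau^2\sigma^4)=\lambda\sigma^4\big(a_ia_j+\OO(m^{-5})\big).
\]
Likewise, each entry of the covariance of $Y/\sigma^2$ under $p_a$ is within $\OO(m^{-5})$ of the identity. There are fewer than $m^2$ coordinates. Hence the Gaussian vector with the mean and covariance of $Z$ has Kullback--Leibler divergence $\OO(m^{-6})$ from $(\mu a_ia_j+G_{ij})$.

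We now apply the theorem of \citet{Bentkus}: for a normalized sum of $N$ independent copies of a centered vector $X\in\R^{L'}$ with identity covariance, the error of the Gaussian approximation on convex sets is at most $C(L')^{1/4}\E|X|^3/\sqrt N$. Our standardized summands satisfy $|X|\le Cmn^2$ and $\E|X|^2\le m^2$. The error is thus at most $Cm^{7/2}n^2/\sqrt N$, which tends to zero because $N\ge n^{12}$.
\end{proof}

Let $\Lambda(Z)$ be the Laplacian of the complete graph with weights $a_ia_jZ_{ij}$, and let $m_0=\lceil m^{\eps/2}\rceil$. Under a uniform prior on the sign vector, its posterior given $W_1,\dots,W_N$ is
\begin{equation}\label{eq:post}
\Pr(a'\mid W_1,\dots,W_N)\propto\exp\Big(\mu\sum_{i<j}a_i'a_j'Z_{ij}\Big).
\end{equation}

\begin{lemma}\label{lem:sync}
Each of the following holds with probability $1-o(1)$.
\begin{enumerate}
\item[(a)] If $\alpha=1+\eps$, then $\Lambda(Z)\succeq I-\one\one^T/m$.
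\item[(b)] If $\alpha=1-\eps$, then the posterior probability of the true vector $a$ is at most $2^{-m_0/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The event in~(a) is convex in $Z$. The complement of the event in~(b) is also convex, because by~\eqref{eq:post} the reciprocal of the posterior probability is a sum of exponentials of linear functions. By Lemma~\ref{lem:clt} and a change of signs, we may assume that $a=\one$ and $Z_{ij}=\mu+G_{ij}$.

For~(a), we have $\Lambda=\mu(mI-\one\one^T)+\diag(G\one)-G$ and $\Lambda\one=0$. With probability $1-o(1)$, both $\|G\one\|_\infty\le\sqrt{2m\log m}$ and $\|G\|\le3\sqrt m$ hold. The eigenvalues of $\Lambda$ on $\one^\perp$ are then at least $\mu m-\sqrt{2m\log m}-3\sqrt m\ge1$.

For~(b), fix a set $\mathcal I$ of $\lfloor m/\log^2m\rfloor$ indices. The sums $\sum_{j\notin\mathcal I}Z_{ij}$, for $i\in\mathcal I$, are independent. By the Gaussian tail estimate, each is negative with probability at least $m^{-1+\eps-o(1)}$. With probability $1-o(1)$, at least $m_0$ of them are negative; let $\mathcal I_0$ consist of the first $m_0$ such indices.

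Flipping the signs in a subset $\mathcal J\subset\mathcal I_0$ multiplies the posterior probability by
\[
\exp\Big(-2\mu\sum_{i\in\mathcal J,\,j\notin\mathcal J}Z_{ij}\Big)\ge\exp\Big(-2\mu\sum_{i\in\mathcal J,\,j\in\mathcal I\setminus\mathcal J}Z_{ij}\Big).
\]
Sum over $\mathcal J$ and apply Jensen's inequality. The reciprocal of the posterior probability of $a$ is at least $2^{m_0}e^{-\mu\Xi}$, where $\Xi$ is the sum of $Z_{ij}$ over the unordered pairs in $\mathcal I$ that meet $\mathcal I_0$. The entries within $\mathcal I$ are independent of $\mathcal I_0$. Therefore
\[
\E|\mu\Xi|\le\mu^2m_0|\mathcal I|+\mu\sqrt{m_0|\mathcal I|}=o(m_0),
\]
and Markov's inequality proves~(b).
\end{proof}

\subsection{Conclusion of Theorem~\ref{thm:main}: The Upper Bounds}\label{sec:upper}

By Lemma~\ref{lem:tube}(c) and~\eqref{eq:Y}, the value of $\ip a{\hat\theta(x)}$ modulo $\pi$ is within $\OO(\sqrt m\,\tau)$ of $0$ on $S_1^\tau$ and of $\pi/2$ on $S_2^\tau$. The last step of Algorithm~\ref{alg} thus makes no error if $\hat a=\pm a$.

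For~(i), retain those $a'\in\{\pm1\}^m$ for which $\ip{a'}{\hat\theta(x_\nu)}$ is within $\pi/8$ of $(\pi/2)\Z$ for all $\nu\le2m$. The vectors $\pm a$ are retained. If $a'\ne\pm a$, then $u\mapsto\ip{a'}u$ is a nontrivial character of the connected group $\T_{a^\perp}$. Hence $\ip{a'}{\hat\theta(x_\nu)}$ is uniform modulo $\pi$, and $a'$ is retained with probability $2^{-2m}$. A union bound proves~(i).

For~(ii), equation~\eqref{eq:cost} allows us to apply Lemma~\ref{lem:sync}(a) to the matrix $Z$ of Algorithm~\ref{alg}. On that event, every feasible $X$ satisfies
\[
\ip Z{aa^T-X}=\ip{\Lambda(Z)}{\diag(a)X\diag(a)}\ge\frac1m\sum_{i,j}(1-a_ia_jX_{ij}).
\]
All terms on the right are nonnegative. For the computed $X$, the left side is at most $1/m$, and so $a_ia_jX_{ij}\ge1/2$ for all $i,j$. Thus $\hat a=\pm a$.

\subsection{Conclusion of Theorem~\ref{thm:main}: The Lower Bound}\label{sec:lower}

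Fix a polynomial-time algorithm and $N\le(1-\eps)N_*$. We change the law of the labeled data in five steps, until the points are independent of their labels. Each change is either $o(1)$ in total variation or undetectable under the LWE assumption. Our reductions choose the labels themselves, so they can compute the clustering rate and accept with that probability. Each step therefore changes the expected rate by $o(1)$.

By~\eqref{eq:range}, there is an integer $b=b(\gamma)$ such that
\begin{equation}\label{eq:b}
N_*n^3m^2/(m^b\tau)=o(1).
\end{equation}
Write $u=(u',u'')$, where $u'$ and $u''$ are independent and uniform on $\T_{a^\perp}$ and $\T_{V_A}$. Below, $\omega$ denotes a fresh vector with independent uniform entries in $[0,1)$.

\paragraph{\bf Part I: Hiding the second factor.}
In the representation of Lemma~\ref{lem:tube}(a), we replace $u''$ by a uniform point of $\T^\ell$.

Let $q=m^b$ and $k=\lfloor m/b\rfloor$, and let $B\in\Z_q^{\ell\times k}$ be the matrix of an LWE instance. Write $B=\sum_{j<b}m^jB_j$ in base $m$. Form $A$ from the columns of $B_0,\dots,B_{b-1}$ and $m-kb$ further random columns. Then $A$ is uniform, and the columns of $B$, viewed as integer vectors, lie in $V_A$. Omitting the conditioning on~\eqref{eq:good} costs $e^{-c\ell}$ in total variation.

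From each of $N$ challenge vectors $w$, form
\begin{equation}\label{eq:embed}
u''=\pi(w+\omega)/q+A\phi\pmod\pi,
\end{equation}
where $\phi$ is a fresh uniform point of $[0,\pi)^m$. The reduction samples $a$, $y_0$, the labels, $u'$ and $v$ itself. If $w$ is uniform, then $u''$ is uniform on $\T^\ell$. If $w=Bs+e$, then $u''$ is a uniform point of $\T_{V_A}$ plus an independent vector of length at most $\pi\sqrt n(k+1)/q$. By Lemma~\ref{lem:tube}(b) and~\eqref{eq:b}, the $N$ resulting points are then within $o(1)$ in total variation of the true data. This justifies the replacement.

\paragraph{\bf Part II: Passing to the ideal noise.}
The law of each point has now been averaged over all translations of its last $\ell$ angles. By Lemma~\ref{lem:tube}(c), a point of the first cluster is $g_\theta\exp_oW$ with
\[
\theta=(u'+ta/\sqrt m,\ \theta''),
\]
where $\theta''$ is independent and uniform on $\T^\ell$. For the second cluster, $y$ is added to $\theta$. Only the component $t$ of $h$ remains. By Proposition~\ref{prop:noise} and~\eqref{eq:cost}, we may substitute the ideal noise. The component of $\zeta$ in $a^\perp$ is absorbed by $u'$, so that now
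\begin{equation}\label{eq:ideal}
\theta=(u'+\zeta,\ \theta''),\qquad W\sim p_a.
\end{equation}

\paragraph{\bf Part III: Generating $u'$ from a matrix.}
Let $k_1=\lfloor m^{\eps/4}\rfloor$ and $q_1=2m^b+1$. Let $B\in\Z_{q_1}^{m\times k_1}$ be uniform subject to $a^TB=0$. We replace $u'$ in~\eqref{eq:ideal} by
\begin{equation}\label{eq:lossy}
\pi(Bs+e+\omega)/q_1,
\end{equation}
with the same $B$ and fresh $s,e,\omega$ for each point.

The first $m-1$ coordinates of $u'$ are uniform, and they determine the last through $\ip a{u'}=0\pmod\pi$. The first $m-1$ rows of $B$ are also uniform. By the LWE assumption, with a reduction that chooses $a$, we may replace the first $m-1$ coordinates of $u'$ by those of~\eqref{eq:lossy}, and still determine the last by the constraint.

Since $a^TB=0$, this last coordinate is within $\delta=\pi m(k_1+1)/q_1$ of the last coordinate of~\eqref{eq:lossy}. The difference is independent of $(\zeta,W)$. By~\eqref{eq:zeta} and $\Sigma_1\succeq I$, a translation of length $\delta$ changes the conditional law of $\zeta$ by at most $n\delta/\rho$ in total variation. Comparison with the uniform law on the ball gives $\Pr(\rho\le x\tau)\le n^2x^2$, and hence $\E[1/\rho]\le2n/\tau$. The total cost is at most $2Nn^2\delta/\tau$, which is $o(1)$ by~\eqref{eq:b}.

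\paragraph{\bf Part IV: Making the matrix uniform.}
The data now depend on $a$ only through $B$ and $W_1,\dots,W_N$. We replace $B$ by an independent uniform matrix.

It suffices to justify this when further independent $W_\nu$ are revealed, up to a total of $\lceil(1-\eps)N_*\rceil$. Condition on $A$ and on these matrices, and let $\varpi$ be the posterior of $a$. Let $\varpi'$ be its restriction to vectors of posterior probability at most $2^{-m_0/2}$, and let $\chi$ be the discarded mass. Lemma~\ref{lem:sync}(b) says that $\E\chi=o(1)$.

Relative to the uniform law, the conditional density of $B$ is
\[
\mathcal L(B)=q_1^{k_1}\sum_{a'}\varpi(a')\one_{a'^TB=0}.
\]
Define $\mathcal L'$ in the same way from $\varpi'$. If $a''\ne\pm a'$, the matrix with rows $a'$ and $a''$ has a minor equal to $\pm2$, which is invertible modulo $q_1$. For uniform $B$, the two events $a'^TB=0$ and $a''^TB=0$ are therefore independent, each of probability $q_1^{-k_1}$. It follows that $\operatorname{Var}\mathcal L'\le2q_1^{k_1}2^{-m_0/2}$, and
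\[
\E_B|\mathcal L-1|\le2\chi+\big(2q_1^{k_1}2^{-m_0/2}\big)^{1/2}.
\]
The right side has expectation $o(1)$, because $k_1\log q_1=o(m_0)$.

\paragraph{\bf Part V: Hiding the first factor.}
Since $B$ is now uniform and independent of $a$, the LWE assumption allows us to replace the vectors $Bs+e$ by independent uniform vectors. Every position $\theta$ is then uniform on $\T^n$, independently of its displacement and its label. The labels are thus independent of the input of the algorithm, and the expected clustering rate is at most $\frac12+\frac1{2\sqrt N}$. This proves~(iii).\qed

\section{Proofs of the Exponential Lower Bounds}

\subsection{Proof of Proposition~\ref{prop:time}}

Choose $b$ as in~\eqref{eq:b}. From a single LWE challenge $(B,w)$, form $A$ as in Part~I of Section~\ref{sec:lower}, with $\ell=n$. Choose $y_0$, the labels $z$, and independent uniform indices $i,j\le N$. Generate the $i$th point using~\eqref{eq:embed}, and the others from their true law using Lemma~\ref{lem:tube}(a). Run the algorithm and accept if $z_iz_j\hat z_i\hat z_j=1$.

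If $w=Bs+e$, the data are within $o(1)$ in total variation of the true data. The mean of the product is then $\E\ip z{\hat z}^2/N^2+o(1)\ge4\delta^2-o(1)$. If $w$ is uniform, then $z_i$ is independent of the data and of the other labels, so the mean is $\Pr(i=j)=1/N$. The advantage is half the difference of these means.\qed

\subsection{Proof of Proposition~\ref{prop:pd}}

The proof uses the fact that taking convex hulls in hyperbolic space adds little volume; compare \citet{BE}.

The submanifold $H=\{gg^T:g\in\mathrm{SO}_0(d,1)\}$ is a convex copy of hyperbolic $d$-space of curvature $-1$. The nearest point projection onto $H$ is $1$-Lipschitz and commutes with $\mathrm{SO}_0(d,1)$. It therefore sends the volume on $H^\tau$ to a multiple $c_\tau\vol_H$ of the volume on $H$. For compact $U\subset H$,
\begin{equation}\label{eq:proj}
c_\tau\vol_H(U)\le\vol(U^\tau)\le c_\tau\vol_H(U^\tau\cap H).
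\end{equation}

Use the Klein model of $H$. Take four balls of radius $R$, with centers at distance $R+2$ from the origin in the directions $(\pm1,\pm1,0,\dots,0)$. For $j=1,2$, each center lies in one of the half-spaces $\{\pm x_j\ge1/2\}$, at a depth whose hyperbolic sine is
\[
\frac2{\sqrt3}\Big(\frac{\sinh(R+2)}{\sqrt2}-\frac{\cosh(R+2)}2\Big)>\sinh R.
\]
The whole ball thus lies in that half-space. Let the $j$th pair consist of the convex hull of the two balls with $x_j>0$ and the convex hull of the two balls with $x_j<0$. These hulls are at distance at least $\log3>1$ and have diameter at most $4R+4$.

Each hull is a solid of revolution about the axis through two centers. Its planar section consists of two discs and the quadrilateral spanned by the contact points of their outer common tangents. Let $2L\ge2R$ be the distance between the centers, and let $\vartheta$ be the angle at a center between the axis and a contact point. The formula for a Lambert quadrilateral gives $\cos\vartheta=\tanh R\tanh L$. The distance $\delta$ from a contact point to the axis therefore satisfies
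\[
\sinh^2\delta=\sinh^2R\,\sin^2\vartheta\le\sinh^2R\,(1-\tanh^4R)\le2.
\]
Distance to the axis is convex, so the part of the hull outside the balls lies within $1.15$ of the axis. Its $\tau$-neighborhood in $H$ is covered by $CR$ balls of radius $3/2$. Each of these has at most $e^{-(R-3/2)(d-1)}$ times the volume of a ball of radius $R$, since $\sinh(s+t)\ge e^s\sinh t$ for $s,t\ge0$.

By~\eqref{eq:proj}, the law of a point under either pair is within $CRe^{-(R-3/2)(d-1)}$ in total variation of the uniform law on the tubes around the four balls. Enlarging the hulls slightly to smooth convex bodies preserves this bound, with a larger $C$, and gives the stated diameter and separation.

Under this common law, the labelings $z$ and $z'$ associated with the two pairs are independent and uniform. Every output $\hat z$ satisfies $|\ip{\hat z}z|+|\ip{\hat z}{z'}|\le N+|\ip z{z'}|$. The average of its two expected clustering rates is thus at most $\frac34+\frac1{4\sqrt N}$. Adding the total variation error for $N$ points completes the proof.\qed

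\section{Conclusions}

An efficiently computable logarithm map does not make MGM as easy as subspace clustering. On the Grassmannian, we found two distant totally geodesic clusters that are determined by $d+1$ points, but that, under the LWE assumption, need $(\frac94+o(1))D^2\tau^{-4}d\log d$ points for polynomial-time clustering. The optimal algorithm learns the direction of the clusters entirely from the noise. Other examples force exponential running time, under a stronger assumption, or exponential sample size, unconditionally.

Two cases are not settled here. Theorem~\ref{thm:main} does not cover noise levels outside~\eqref{eq:range}. We also do not know whether closed submanifolds of the Grassmannian that contain all their shortest geodesics can always be clustered in polynomial time.

\appendix

\section{Supplementary Details for the Proof of Theorem~\ref{thm:main}}

\subsection{Proof of Lemma~\ref{lem:random}}\label{app:random}

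Divide all lengths by $\pi$. We first show that, with probability at least $1-e^{-c\ell}$,
\begin{equation}\label{eq:far}
\dist(A\phi,\Z^\ell)\ge1\qquad\text{whenever}\quad\frac1{2m^2}\le\|\phi\|_\infty\le\frac12.
\end{equation}
Fix such a $\phi$, and let $t$ be a coordinate of largest modulus. There is an integer $1\le j\le m/2$ with $1/(8m)\le|jt|\le1/2$: take $j=1$ if $|t|\ge1/(8m)$, and $j=\lfloor m/2\rfloor$ otherwise. For any real $x$ and integer $i$, one of $x+it$ and $x+(i+j)t$ is then at distance at least $1/(16m)$ from $\Z$. There are at least $m/2$ pairs $\{i,i+j\}$ in $\{0,\dots,m-1\}$, and each index belongs to at most two of them.

Hence each coordinate of $A\phi$, independently, is at distance at least $1/(16m)$ from $\Z$ with probability at least $1/4$. By Hoeffding's inequality,
\[
\dist(A\phi,\Z^\ell)\ge\frac{\sqrt{\ell/8}}{16m}\ge2
\]
except with probability $e^{-\ell/32}$. Also $|A\phi-A\phi'|\le m^2\sqrt\ell\,\|\phi-\phi'\|_\infty$. A union bound over a net of mesh $1/(m^2\sqrt\ell)$, which has at most $(Cm^2\sqrt\ell)^m=e^{o(\ell)}$ elements, proves~\eqref{eq:far}.

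Equation~\eqref{eq:far} implies that $A$ has rank $m$. Let $w\in\Z^\ell\setminus V_A$ and $\phi\in\R^m$. To bound $|A\phi-w|$, we may subtract an integer vector from $\phi$ and its image under $A$ from $w$, and so assume that $\|\phi\|_\infty\le1/2$. If $\|\phi\|_\infty<1/(2m^2)$, then $\|A\phi\|_\infty<1/2$, and $|A\phi-w|\ge1/2$ because $w\ne0$. Otherwise~\eqref{eq:far} applies. This proves the bound on the gap.

Finally, for fixed $A$ and $\phi$, the quantity $\dist(y_0-A\phi,\Z^\ell)^2$ is a sum of $\ell$ independent variables in $[0,1/4]$ with mean $1/12$. It exceeds $\ell/13$ except with probability $e^{-c\ell}$. A net of $[-1/2,1/2]^m$ with the same mesh gives $\dist(y_0,V_A+\Z^\ell)\ge\sqrt{\ell/13}-1\ge0.27\sqrt\ell$.\qed

\subsection{Proof of~\eqref{eq:dist}}\label{app:dist}

The expansion is classical. We verify that its error constant does not depend on $n$. Let $|h|=|W|=1$ and define
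\[
\Phi(s,t)=-\tfrac18\tr\log^2\big(e^{2t\widehat W}e^{-2s\widehat h}\big).
\]
For small real $s$ and $t$, the matrix inside the logarithm is the product of the reflections in the subspaces $\exp_o(tW)$ and $\exp_o(sh)$. Its eigenvalues are $e^{\pm2\sqrt{-1}\vartheta_j}$, where the $\vartheta_j$ are the principal angles. Thus $\Phi(s,t)$ is the squared distance between these subspaces.

For complex $|s|,|t|\le1/20$, the same matrix is within $e^{\sqrt2/5}-1<1/2$ of the identity in Frobenius norm. Hence $\Phi$ is holomorphic and bounded by $1$ there. By Cauchy's estimates, its coefficient of $s^it^j$ has modulus at most $20^{i+j}$.

Since $h\perp W$, the first variation formula gives $\Phi(0,t)=t^2$ and $\partial_s\Phi(0,t)=0$, and likewise with $s$ and $t$ exchanged. Therefore $\Phi-s^2-t^2$ is divisible by $s^2t^2$. The geodesic symmetry at $o$ gives $\Phi(-s,-t)=\Phi(s,t)$, so only even total degrees occur.

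By the Baker--Campbell--Hausdorff formula, the quartic part of $\tr\log^2(e^Xe^{X'})$ is $-\frac1{12}\tr([X,X']^2)$. In view of~\eqref{eq:curv}, the coefficient of $s^2t^2$ in $\Phi$ is $-K(h,W)/3$. The remaining terms sum to $\OO(s^2t^2(s^2+t^2))$ for real $|s|,|t|\le1/40$, which proves~\eqref{eq:dist}.\qed

\begin{thebibliography}{99}\small

\bibitem[Aamari and Berenfeld(2024)]{AB} E.~Aamari and C.~Berenfeld. A theory of stratification learning. arXiv:2405.20066, 2024.

\bibitem[Aamari and Knop(2020)]{AK} E.~Aamari and A.~Knop. Adversarial manifold estimation. arXiv:2011.04259, 2020.

\bibitem[Abbe et~al.(2016)]{ABH} E.~Abbe, A.~S. Bandeira and G.~Hall. Exact recovery in the stochastic block model. \emph{IEEE Trans. Inform. Theory}, 62, 2016.

\bibitem[Ajtai and Dwork(1997)]{AD} M.~Ajtai and C.~Dwork. A public-key cryptosystem with worst-case/average-case equivalence. In \emph{STOC}, 1997.

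\bibitem[Arias-Castro et~al.(2017)]{ALZ} E.~Arias-Castro, G.~Lerman and T.~Zhang. Spectral clustering based on local PCA. \emph{J. Mach. Learn. Res.}, 18, 2017.

\bibitem[Bandeira(2018)]{Bandeira} A.~S. Bandeira. Random Laplacian matrices and convex relaxations. \emph{Found. Comput. Math.}, 18, 2018.

\bibitem[Bendokat et~al.(2024)]{BZA} T.~Bendokat, R.~Zimmermann and P.-A. Absil. A Grassmann manifold handbook: basic geometry and computational aspects. \emph{Adv. Comput. Math.}, 50, 2024.

\bibitem[Benjamini and Eldan(2012)]{BE} I.~Benjamini and R.~Eldan. Convex hulls in the hyperbolic space. \emph{Geom. Dedicata}, 160, 2012.

\bibitem[Bentkus(2003)]{Bentkus} V.~Bentkus. On the dependence of the Berry--Esseen bound on dimension. \emph{J. Statist. Plann. Inference}, 113, 2003.

\bibitem[Boneh et~al.(2013)]{BLMR} D.~Boneh, K.~Lewi, H.~Montgomery and A.~Raghunathan. Key homomorphic PRFs and their applications. In \emph{CRYPTO}, 2013.

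\bibitem[Bruna et~al.(2021)]{BRST} J.~Bruna, O.~Regev, M.~J. Song and Y.~Tang. Continuous LWE. In \emph{STOC}, 2021.

\bibitem[Chen and Li(2026)]{CL} H.~Chen and C.~Li. Minimax rates and improved spectral convergence for multi-manifold clustering. arXiv:2610.15892, 2026.

\bibitem[Chen et~al.(2026)]{MGFA} H.~Chen, Y.~Tan, C.~Huang, H.~Zhu and Q.~Sun. Mixture of geodesic factor analyzers on Riemannian homogeneous spaces. arXiv:2608.06971, 2026.

\bibitem[Degwekar et~al.(2019)]{DNV} A.~Degwekar, P.~Nakkiran and V.~Vaikuntanathan. Computational limitations in robust classification and win-win results. arXiv:1902.01086, 2019.

\bibitem[Garc\'ia Trillos et~al.(2023)]{GHL} N.~Garc\'ia Trillos, P.~He and C.~Li. Large sample spectral analysis of graph-based multi-manifold clustering. \emph{J. Mach. Learn. Res.}, 24, 2023.

\bibitem[Goldwasser et~al.(2010)]{GKPV} S.~Goldwasser, Y.~Kalai, C.~Peikert and V.~Vaikuntanathan. Robustness of the learning with errors assumption. In \emph{Innovations in Computer Science}, 2010.

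\bibitem[Gray(2004)]{Gray} A.~Gray. \emph{Tubes}. Birkh\"auser, second edition, 2004.

\bibitem[Gupte et~al.(2022)]{GVV} A.~Gupte, N.~Vafa and V.~Vaikuntanathan. Continuous LWE is as hard as LWE \& applications to learning Gaussian mixtures. In \emph{FOCS}, 2022.

\bibitem[Kiani et~al.(2024)]{KWW} B.~T. Kiani, J.~Wang and M.~Weber. Hardness of learning neural networks under the manifold hypothesis. arXiv:2406.01461, 2024.

\bibitem[Lin and Vasudevan(2026)]{LV} H.~Lin and P.~N. Vasudevan. Provably subexponential algorithms for bounded-error LWE with few samples. arXiv:2610.13043, 2026.

\bibitem[Peikert et~al.(2017)]{PRS} C.~Peikert, O.~Regev and N.~Stephens-Davidowitz. Pseudorandomness of Ring-LWE for any ring and modulus. In \emph{STOC}, 2017.

\bibitem[Regev(2009)]{Regev} O.~Regev. On lattices, learning with errors, random linear codes, and cryptography. \emph{J. ACM}, 56, 2009.

\bibitem[Soltanolkotabi et~al.(2014)]{SEC} M.~Soltanolkotabi, E.~Elhamifar and E.~J. Cand\`es. Robust subspace clustering. \emph{Ann. Statist.}, 42, 2014.

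\bibitem[Vidal et~al.(2005)]{VMS} R.~Vidal, Y.~Ma and S.~Sastry. Generalized principal component analysis (GPCA). \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 27, 2005.

\bibitem[Wang et~al.(2014)]{WSL} X.~Wang, K.~Slavakis and G.~Lerman. Riemannian multi-manifold modeling. arXiv:1410.0095, 2014.

\bibitem[Zadik et~al.(2021)]{ZSWB} I.~Zadik, M.~J. Song, A.~S. Wein and J.~Bruna. Lattice-based methods surpass sum-of-squares in clustering. arXiv:2112.03898, 2021.

\end{thebibliography}

\end{document}
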